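\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\YN}{\mathcal{Y}_{\mathrm{N}}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cp}{\mathbf{P}}
\newcommand{\cnp}{\mathbf{NP}}
\DeclareMathOperator{\poly}{poly}

\title{A Dichotomy for the Output-sensitive Complexity of\\ Multiobjective Shortest Paths and Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

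\begin{document}
\maketitle

\begin{abstract}
Bökler, Ehrgott, Morris and Mutzel constructed a family of acyclic graphs on which the multiobjective shortest path problem has no output-sensitive algorithm unless $\cp=\cnp$.
We determine all classes of acyclic graphs on which the problem is hard.
Under the nonuniform Exponential Time Hypothesis, a class admits an output-sensitive algorithm if and only if its graphs have polynomially many $s$-$t$-paths.
The reason is that every acyclic graph with $N$ such paths can encode any subset sum instance with up to $\Omega(\log N)$ numbers, using two objectives and only $\cO(\log^5 N)$ nondominated points.
We prove the same dichotomy for spanning trees on arbitrary graph classes, and a quasi-polynomial version for arbitrary feasible sets with costs of either sign.
\end{abstract}

\section{Introduction}

The Pareto-front of a multiobjective combinatorial optimization (MOCO) problem may be exponentially large on some instances and small on others.
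One therefore looks for algorithms that are fast whenever the front is small.
In this paper, we ask on which graphs such algorithms exist for two classical problems, and find that they exist only if there is time to inspect every feasible solution.

\begin{definition}[MOCO Problem]
An instance consists of an implicitly given set $\cS\subseteq\{0,1\}^n$ of \emph{solutions} and a matrix $C\in\QQ^{d\times n}$.
The task is to list the \emph{Pareto-front} $\YN$, the set of componentwise minimal points of $\{Cx\mid x\in\cS\}$.
An algorithm for this task is \emph{output-sensitive} if its running time is polynomial in the input size and $|\YN|$.
\end{definition}

In the multiobjective $s$-$t$-path problem (MOSP), the solutions are the $s$-$t$-paths of a directed graph.
In the multiobjective spanning tree problem (MOST), they are the spanning trees of a connected undirected graph.
Costs are nonnegative in both problems.

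\subsection{Known Results on Output-sensitivity}

Our starting point is the theorem of \citet{BEMM17} that MOSP has no output-sensitive algorithm unless $\cp=\cnp$, even on outerplanar graphs; see also \citet{B18}.
Their graphs are acyclic.
A chain of triangles encodes a knapsack instance, and two additional $s$-$t$-paths bypass the chain and dominate every path that does not solve the instance.
The argument depends on these bypasses, and so it does not cover the chain alone.

MOSP on the bare chain is the unconstrained problem $\cS=\{0,1\}^n$, which they left open together with MOST.
\citet{NANR26} show that the Nemhauser--Ullmann algorithm for the unconstrained problem is not output-sensitive, because additional items can hide a large intermediate front.
They list the existence of an output-sensitive algorithm as open.
For MOST on graphs of bounded treewidth, \citet{KRS25} give an algorithm that is polynomial in the sizes of intermediate fronts.
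\citet{ABHS22} prove fine-grained lower bounds for finding a path that meets two budgets.
In all of these lower bounds, the construction is free to choose the feasible set.

\subsection{Prescribing the Graph}

We give a reduction that receives the graph as part of its input and chooses only the costs.
It works on every acyclic graph, and its strength depends only on the number $N$ of $s$-$t$-paths (Theorem~\ref{thm:main}).
This yields a complete classification (Theorem~\ref{thm:dichotomy}).
On any class of acyclic graphs, either $N$ is polynomially bounded, or computing the Pareto-front takes time $N^{\Omega(1)}$ even on instances whose front has polylogarithmic size in $N$.
The model for statements of this kind is the classification of constraint satisfaction problems by \citet{G07} and \citet{M10}.

The classification assumes the nonuniform Exponential Time Hypothesis.
An assumption beyond $\cp\neq\cnp$ is to be expected, since the hard classes include graphs with only $|V|^{\log\log|V|}$ paths.
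For efficiently constructible graphs with exponentially many paths, $\cp\neq\cnp$ suffices, and the theorem of \citet{BEMM17} is a special case (Corollary~\ref{cor:uniform}).

\subsection{Organization}

Section~\ref{sec:prelim} states the complexity assumptions and defines what it means for a feasible set to contain a cube.
In Section~\ref{sec:cube}, we encode a subset sum instance with $\ell$ numbers on a cube of dimension $\cO(\ell)$, keeping the Pareto-front small.
In Section~\ref{sec:paths}, we find a cube of dimension $\Omega(\log N)$ in every acyclic graph and derive the main results.
Both steps lose only a constant factor, which is what allows us to reach the boundary between polynomial and superpolynomial $N$.
Section~\ref{sec:other} treats spanning trees and general feasible sets.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, $[a\!:\!b]$ is the set of integers from $a$ to $b$, and $\one$ is the all-ones vector.
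Input graphs are simple, and a directed graph always comes with its terminals $s$ and $t$.
We identify edge sets with their incidence vectors.
An algorithm for a class of graphs needs to work only on graphs from the class, and the class need not be decidable.

A set $X\subseteq\{0,1\}^J$ \emph{shatters} a set $I$ of coordinates if its projection to $I$ is all of $\{0,1\}^I$.

\begin{lemma}[\citealp{Sa72,Sh72}]\label{lem:sauer}
If $X\subseteq\{0,1\}^J$ shatters no set of more than $D$ coordinates, then $|X|\le\sum_{i=0}^{D}\binom{J}{i}$.
\end{lemma}

\subsection{Complexity Assumptions}

A \emph{subset sum instance of length $\ell$} consists of nonnegative integers $a_1,\dots,a_\ell$ and an integer $T$ with $0<T<A:=\sum_i a_i$.
It is a ``Yes''-instance if $\sum_{i\in I}a_i=T$ for some $I\subseteq[1\!:\!\ell]$.
The textbook reduction turns a 3-CNF formula with at most $\mu$ clauses, in polynomial time, into an equivalent instance of length at most $8\mu$ \citep[Section~34.5.5]{CLRS01}.

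\begin{definition}[Exponential Time Hypothesis]
\emph{ETH} states that, for some $\varepsilon>0$, no algorithm decides satisfiability of 3-CNF formulas with at most $\mu$ clauses in time $\cO(2^{\varepsilon\mu})$.
\emph{Nonuniform ETH} states that, for some $\varepsilon>0$ and all sufficiently large $\mu$, no Boolean circuit of size at most $2^{\varepsilon\mu}$ does so.
\end{definition}

ETH is due to \citet{IP01}.
By the sparsification lemma of \citet{IPZ01}, it makes no difference whether clauses or variables are counted.

\subsection{Cubes in Feasible Sets}

\begin{definition}[Cube]
A \emph{$k$-cube} of $\cS\subseteq\{0,1\}^n$ consists of a vector $\omega\in\ZZ^n$ and an affine map $\lambda\colon\ZZ^n\to\ZZ^k$ such that the image under $\lambda$ of the set of minimizers of $\omega^Tx$ over $\cS$ is exactly $\{0,1\}^k$.
\end{definition}

Clearly $k\le\log|\cS|$.
Dropping coordinates of $\lambda$ gives cubes of every smaller dimension.

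\begin{lemma}\label{lem:transfer}
Given a $k$-cube of $\cS$ and $C\in\ZZ^{2\times k}$, one can compute in polynomial time $C'\in\ZZ^{2\times n}$ and $v\in\ZZ^2$ such that the Pareto-front of $(\cS,C')$ is that of $(\{0,1\}^k,C)$ translated by $v$.
If $\cS$ consists of the $s$-$t$-paths of an acyclic graph or of the spanning trees of a graph, all entries of $C'$ can be made positive.
\end{lemma}

\begin{proof}
Write $\lambda(x)=\Lambda x+\lambda_0$.
Let the integer $B$ exceed the sum of the absolute values of the entries of $C\Lambda$, and set $C':=C\Lambda+B\,\one\omega^T$.
Every minimizer of $\omega^Tx$ then dominates every other solution that is not a minimizer.
On the minimizers, $C'x=C\lambda(x)+v$ with $v:=B\omega_0\one-C\lambda_0$, where $\omega_0$ is the minimum value.
We regard $\omega_0$ as part of the description of the cube; it is easy to compute for all cubes constructed below.

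For spanning trees, add a large multiple of $\one$ to the cost of every edge.
For paths, take a topological numbering $\pi$ and add $B'(\pi(u')-\pi(u))\one$ to the cost of every arc $(u,u')$, with $B'$ large.
In both cases the costs become positive, and all solutions are translated by the same known vector.
\end{proof}

\section{A Hard Objective Function on a Cube of Linear Dimension}\label{sec:cube}

In this section, we prove the following statement.

\begin{proposition}\label{prop:cube}
From a subset sum instance of length $\ell$, one can compute in polynomial time a matrix $C\in\ZZ^{2\times k}$ with $k\le31\ell$ and a set $M$ of $\cO(\ell^5)$ points with the following property.
For a ``No''-instance, the Pareto-front of $(\{0,1\}^k,C)$ is $M$.
For a ``Yes''-instance, it consists of $M$ and exactly one further point.
\end{proposition}

As in \citet{BEMM17}, two special solutions will dominate all subsets whose sum is too large or too small.
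On a cube, however, nothing prevents the variables of these solutions from being combined with all the others.
We therefore add $\cO(\log\ell)$ auxiliary variables that let us improve all but polynomially many of the unwanted combinations.

\subsection{The Construction}

Set
\[
\kappa:=2\ell,\qquad \tau:=\ell(4\ell+1),\qquad U:=40\tau,\qquad Q:=16\kappa+4,
\]
and note that $1+2+\dots+2\kappa=2\tau$.
A solution assigns values to the variables
\[
x\in\{0,1\}^{2\kappa},\qquad y_0,y_1,y_2,z_1,z_2\in\{0,1\},\qquad p,q\in[0\!:\!Q],\qquad r\in[0\!:\!3U].
\]
A variable with range $[0\!:\!R]$ stands for a combination of $b=\lceil\log(R+1)\rceil$ binary variables with coefficients $1,2,\dots,2^{b-2}$ and $R+1-2^{b-1}$.
This combination takes exactly the values in $[0\!:\!R]$.
Since $Q\le36\ell$ and $3U\le600\ell^2$, the number of binary variables is $k\le4\ell+27+4\lceil\log\ell\rceil\le31\ell$.

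We use the linear forms
\begin{align*}
K&:=\textstyle\sum_j x_j+\kappa(y_0+y_1+y_2)&&\in[0\!:\!5\kappa],\\
\sigma&:=\textstyle\sum_j jx_j+(\tau-1)y_0+2\tau(y_1+y_2)&&\in[0\!:\!7\tau],\\
h&:=\textstyle2\sum_j jx_j+3\tau(y_1+y_2)&&\in[0\!:\!10\tau],\\
\rho&:=\bigl(p+q+Q(z_1+z_2)\bigr)/(3Q)&&\in[0,4/3],\\
L&:=4K+p-q-(16\kappa+2)z_1+(4\kappa+6)z_2.
\end{align*}
Every value of $K$ in $[0\!:\!5\kappa]$ is attained by some choice of $x$ and $y$.
The \emph{weight} and the \emph{penalty} of a solution are
\[
W:=UL+\sigma+r+\rho
\qquad\text{and}\qquad
g:=h+r+\tfrac32U(z_1+z_2).
\]
The subset sum instance enters only through $\alpha:=\sum_{i=1}^{\ell}a_ix_{4i}$ and
\[
f:=\bigl(\alpha+(T+1)y_1,\ -\alpha-Ay_1-(T-1)y_2\bigr).
\]
With $B_1:=4A$ and $B_2:=21QUB_1$, the matrix $C$ is given by the two objectives
\[
B_2W+B_1g+f_1\qquad\text{and}\qquad-B_2W+B_1g+f_2.
\]
All coefficients are integers.
Each $f_i$ varies by less than $B_1$.
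The penalty is an integer in $[0\!:\!7U-1]$, and distinct weights differ by at least $1/(3Q)$.
Hence:
\begin{enumerate}
\item[(D1)] Solutions of different weight are incomparable.
\item[(D2)] Of two solutions with equal weight and different penalty, the one with the smaller penalty dominates the other.
\item[(D3)] Solutions with equal weight and equal penalty compare as their values of $f$ do.
\end{enumerate}

\subsection{The Pareto-front}

We call a solution \emph{sorted} if $x_1\ge x_2\ge\dots\ge x_{2\kappa}$.
We call it \emph{critical} if
\[
\textstyle\sum_jx_j=\kappa,\qquad\sum_jjx_j=\tau,\qquad r=3U,
\]
and $y$, $z$, $p$ and $q$ are zero.
Critical solutions are not sorted, since $\kappa(\kappa+1)/2<\tau$.
They all have weight $W^*:=4\kappa U+\tau+3U$ and penalty $g^*:=2\tau+3U$.

\begin{lemma}\label{lem:exchange}
Every Pareto-optimal solution is sorted or critical.
\end{lemma}

\begin{proof}
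Consider a Pareto-optimal solution that is not sorted, say $x_j=0$ and $x_{j+1}=1$.
By (D2), no solution of the same weight has a smaller penalty.
If $r<3U$, then swapping $x_j$ with $x_{j+1}$ and increasing $r$ by one preserves the weight and lowers the penalty by one.
Thus $r=3U$.

A \emph{move} is a new assignment to all variables except $r$, marked by primes, such that
\begin{equation}\label{eq:move}
L'=L+2,\qquad\rho'-\rho\in\ZZ,\qquad z_1'+z_2'\le z_1+z_2+1.
\end{equation}
We claim that no move exists.
Given one, set $r':=U+(\sigma-\sigma')+(\rho-\rho')$.
This is an integer with $|r'-U|\le8\tau$, so it lies in $[0\!:\!3U]$.
The new solution has weight $W'=W$, and
\[
g'-g\le10\tau+(U+8\tau)-3U+\tfrac32U=18\tau-\tfrac12U<0,
\]
a contradiction.

We now exhibit a move in each of the following cases.
Variables that are not mentioned keep their values.
\begin{enumerate}
\item If $p<Q$ and $q>0$, take $p'=p+1$ and $q'=q-1$.
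\item If $p>0$ and $q<Q$, take $p'=p-1$, $q'=q+1$ and $x_j'=1$.
\end{enumerate}
If neither case applies, then $p=q=0$ or $p=q=Q$.
\begin{enumerate}
\setcounter{enumi}{2}
\item If $p=q=0$ and $z_i=1$ for some $i$, take $z_i'=0$ for one such $i$.
\item If $p=q=Q$ and $z_i=0$ for some $i$, take $z_i'=1$ for one such $i$.
\item If $p=q=Q$ and $z_1=z_2=1$, take $z_1'=z_2'=0$.
\end{enumerate}
In Cases 3--5 we also choose $p'$ and $q'$ with $p'+q'=Q$, so that $\rho'-\rho$ equals $0$, $0$ and $-1$, respectively.
The condition $L'=L+2$ prescribes for $p'-q'$ an even number of absolute value at most $(16\kappa+2)+2=Q$.
As $Q$ is even, suitable $p',q'\in[0\!:\!Q]$ exist.

It remains to consider $p=q=z_1=z_2=0$, where $\rho=0$ and $L=4K$.
\begin{enumerate}
\setcounter{enumi}{5}
\item If $K>\kappa$, take $z_2'=1$, $p'=q'=Q$, and $x',y'$ with $K'=K-\kappa-1\ge0$.
\item If $K<\kappa$, take $z_1'=1$, $p'=q'=Q$, and $x',y'$ with $K'=K+4\kappa+1\le5\kappa$.
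\end{enumerate}
In both cases $\rho'=1$ and $L'=4K+2$, so \eqref{eq:move} holds.

We conclude that $p=q=z_1=z_2=0$ and $K=\kappa$.
Since $x\neq0$, this forces $y=0$.
The solution therefore has weight $4\kappa U+\sigma+3U$ and penalty $2\sigma+3U$, where $1\le\sigma=\sum_jjx_j\le2\tau$.
We compare it with a solution in which only $r$ and one $y_i$ are nonzero.
If $\sigma<\tau$, take $y_0'=1$ and $r'=3U+\sigma-\tau+1$, for a penalty of at most $3U$.
If $\sigma>\tau$, take $y_1'=1$ and $r'=3U+\sigma-2\tau$, for a penalty of $\sigma+\tau+3U$.
Either way $r'\in[0\!:\!3U]$, the weight is unchanged and the penalty drops.
Hence $\sigma=\tau$, and the solution is critical.
\end{proof}

For $i\in\{1,2\}$, the \emph{$i$-th guard} is the solution with $y_i=1$, $r=3U-\tau$ and all other variables zero.
Both guards are sorted and have weight $W^*$ and penalty $g^*$.

\begin{lemma}\label{lem:critical}
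A solution of weight $W^*$ and penalty at most $g^*$ is critical or a guard.
\end{lemma}

\begin{proof}
Since $W^*$ is an integer, $\rho\in\{0,1\}$.
The equation $W=W^*$ reads
\begin{equation}\label{eq:weight}
U(L-4\kappa)=3U-r+\tau-\sigma-\rho.
\end{equation}
Its right-hand side lies strictly between $-U$ and $4U$, so $L\in[4\kappa\!:\!4\kappa+3]$.

Suppose that $\rho=1$, that is, $p+q+Q(z_1+z_2)=3Q$.
Then $z_1+z_2\ge1$.
If $z_1+z_2=1$, then $p=q=Q$, and either $L=4K+4\kappa+6\ge4\kappa+6$ or $L=4K-16\kappa-2\le4\kappa-2$.
Both are impossible.
If $z_1+z_2=2$, then $p+q=Q$ is even, so $L$ is even and at most $4\kappa+2$.
Now \eqref{eq:weight} gives $r\ge U-6\tau-1>2\tau$, and hence $g\ge r+3U>g^*$.

Therefore $\rho=0$.
Then $p=q=z_1=z_2=0$ and $L=4K$, so $K=\kappa$ and $\sigma+r=\tau+3U$.
If $y=0$, then $g=2\sigma+r=g^*+(3U-r)$.
This forces $r=3U$ and $\sigma=\tau$, so the solution is critical.
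Otherwise $x=0$ and exactly one $y_i$ equals one.
The choice $y_0=1$ would require $r=3U+1$, and the other two choices give the guards.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
Let $M$ be the set of minima among the images of the sorted solutions.
There are $32(2\kappa+1)(Q+1)^2(3U+1)=\cO(\ell^5)$ sorted assignments to $(x,y,z,p,q,r)$, so $M$ can be computed in polynomial time.
By (D1), we may compare $M$ with the Pareto-front one weight at a time.
At weights other than $W^*$ they agree, by Lemma~\ref{lem:exchange}.

At weight $W^*$, Lemma~\ref{lem:critical} and (D2) leave only the guards and the critical solutions, and by (D3) these are compared by $f$.
The guards have the incomparable values $(T+1,-A)$ and $(0,1-T)$, and their images are the points of $M$ at this weight.
A critical solution has the value $(\alpha,-\alpha)$ with $0\le\alpha\le A$.
The first guard is at least as good if $\alpha>T$, and the second is at least as good if $\alpha<T$.
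The value $(T,-T)$ is incomparable with both guards, because $0<T<A$, and with every other value $(\alpha,-\alpha)$.
So the Pareto-front is $M$, plus one further point exactly if some critical solution has $\alpha=T$.

If such a solution exists, we have a ``Yes''-instance.
Conversely, let $\sum_{i\in I}a_i=T$.
Put the ones of $x$ at positions $4i-3$ and $4i$ for $i\in I$, and at positions $4i-2$ and $4i-1$ for $i\notin I$.
Then $\sum_jx_j=\kappa$, $\sum_jjx_j=\sum_{i=1}^{\ell}(8i-3)=\tau$ and $\alpha=T$, as required.
\end{proof}

\section{Classifying the Acyclic Graphs: Multiobjective Shortest Path}\label{sec:paths}

Throughout this section, $G=(V,E)$ is acyclic and has $N\ge2$ paths from $s$ to $t$.
Applied to the incidence vectors of these paths, Lemma~\ref{lem:sauer} only guarantees a cube of dimension about $\log N/\log|E|$.
This is too small when $N$ is barely superpolynomial.
We remove the denominator by first compressing the paths linearly to $\cO(\log N)$ bits.

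\subsection{Every Acyclic Graph Contains a Large Cube}

\citet{BL96} label the arcs by integers so that the path sums are $0,\dots,N-1$.
The bits of these sums are not linear functions of the path, because of carries.
We avoid carries by padding, and we bound the padding with the heavy-child idea of \citet{ST83}.

\begin{lemma}\label{lem:code}
Let $J:=\lceil2\log N\rceil$.
One can compute in polynomial time labels $\chi\colon E\to\{0,1\}^J$ such that the vectors $\sum_{e\in P}\chi(e)$, for the $s$-$t$-paths $P$, lie in $\{0,1\}^J$ and are pairwise distinct.
These vectors shatter a set of at least $\frac17\log N$ coordinates.
\end{lemma}

\begin{proof}
We may assume that every node and arc lies on an $s$-$t$-path.
Let $N_v$ be the number of $v$-$t$-paths.
In reverse topological order, we assign to each node $v$ a positive integer $R_v\le N_v^2$ and to each arc leaving $v$ a nonnegative integer label, such that
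\begin{enumerate}
\item the label sums of the $v$-$t$-paths are distinct and smaller than $R_v$, and
\item no two labels on a $v$-$t$-path have a one in the same binary position.
\end{enumerate}
Set $R_t:=1$.
Let $v\neq t$ have the out-neighbors $w_1,\dots,w_j$, where $N_{w_1}$ is largest.
The arc $(v,w_1)$ gets the label $o_1:=0$.
For $i\ge2$, the arc $(v,w_i)$ gets as its label $o_i$ the least multiple of $2^{\lceil\log R_{w_i}\rceil}$ that is at least $o_{i-1}+R_{w_{i-1}}$.
Set $R_v:=o_j+R_{w_j}$.

The intervals $[o_i,o_i+R_{w_i})$ are disjoint, which gives the first property.
All labels on a $w_i$-$t$-path are smaller than $2^{\lceil\log R_{w_i}\rceil}$, and this power of two divides $o_i$, which gives the second.
Rounding up to $o_i$ adds less than $2R_{w_i}$, and therefore
\[
R_v\le N_{w_1}^2+3\sum_{i\ge2}N_{w_i}^2\le N_{w_1}^2+\sum_{i\ge2}\bigl(2N_{w_1}N_{w_i}+N_{w_i}^2\bigr)\le N_v^2.
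\]
Since $R_s\le N^2\le2^J$, we can take for $\chi(e)$ the binary expansion of the label of $e$.

Let $D$ be the largest size of a shattered set.
We have $J\le3\log N$ and $(9/8)^3<2^{4/7}$.
Lemma~\ref{lem:sauer} now gives
\[
N\le\sum_{i\le D}\binom Ji\le8^D\sum_{i=0}^{J}\binom Ji8^{-i}=8^D(9/8)^J\le8^DN^{4/7},
\]
so $D\ge\frac17\log N$.
\end{proof}

Finding the shattered set by exhaustive search takes time polynomial in $N$, which a reduction cannot afford.
We therefore cut the graph into pieces with polynomially many paths each.

\begin{lemma}\label{lem:pathcube}
A cube of dimension at least $\frac1{14}\log N$ of the set of $s$-$t$-paths can be computed in time polynomial in the size of $G$.
\end{lemma}

\begin{proof}
Let $m:=|E|\ge2$, and let $N(u,v)$ be the number of $u$-$v$-paths.
These numbers can be computed by dynamic programming.
We choose nodes $s=u_0,u_1,\dots,u_j=t$ as follows.
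If $N(u_i,t)\le m^2$, we set $u_{i+1}:=t$ and stop.

Otherwise, every $u_i$-$t$-path contains an arc $(v,w)$ with $N(u_i,v)<m\le N(u_i,w)$.
One such arc lies on at least a $1/m$ fraction of these paths, that is, $N(u_i,v)N(w,t)\ge N(u_i,t)/m$.
We set $u_{i+1}:=w$.
Then
\[
N(u_{i+1},t)>N(u_i,t)/m^2>1.
\]
Together with $N(u_i,u_{i+1})N(u_{i+1},t)\le N(u_i,t)$, this gives $m\le N(u_i,u_{i+1})<m^2$.
Consequently, the numbers $N_i:=N(u_{i-1},u_i)$ satisfy
\[
2\le N_i\le m^2\qquad\text{and}\qquad N\le m^{2(j-1)}N_j\le\prod_{i=1}^{j}N_i^2.
\]

Let $G_i$ be the union of all $u_{i-1}$-$u_i$-paths, and apply Lemma~\ref{lem:code} to it.
There are at most $m^2$ paths and at most $N_i^3\le m^6$ sets of coordinates.
So we find a shattered set of size $k_i\ge\frac17\log N_i$ in polynomial time.
Restricting the labels to this set gives a linear map $\lambda_i$ from the $u_{i-1}$-$u_i$-paths onto $\{0,1\}^{k_i}$.

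The graphs $G_i$ occupy consecutive intervals of a topological order, so they share no arcs and meet only in the nodes $u_i$.
Let $\omega$ be $0$ on their arcs and $1$ on all other arcs.
The paths minimizing $\omega$ are exactly the concatenations of one $u_{i-1}$-$u_i$-path for each $i$.
Hence $\omega$ and $(\lambda_1,\dots,\lambda_j)$ form a cube of dimension $\sum_ik_i\ge\frac1{14}\log N$.
\end{proof}

\subsection{The Dichotomy}

We can now state the reduction, which needs no complexity assumption.

\begin{theorem}\label{thm:main}
There are a constant $\gamma$ and a polynomial-time algorithm with the following property.
The input is a subset sum instance of length $\ell$ and an arbitrary acyclic graph with at least $2^{\gamma\ell}$ paths from $s$ to $t$.
The output consists of positive integer arc costs for two objectives and a set $M$ of $\cO(\ell^5)$ points.
For a ``No''-instance, $\YN=M$.
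For a ``Yes''-instance, $\YN$ consists of $M$ and exactly one further point.
\end{theorem}

\begin{proof}
Take $\gamma:=14\cdot31$.
Lemma~\ref{lem:pathcube} provides a cube of dimension at least $31\ell$.
Apply Lemma~\ref{lem:transfer} to the matrix of Proposition~\ref{prop:cube}, and translate the set $M$ accordingly.
\end{proof}

\begin{theorem}[Dichotomy for MOSP]\label{thm:dichotomy}
Assume nonuniform ETH.
There is a constant $\delta>0$ such that, for every class $\cG$ of acyclic graphs and every fixed $d\ge2$, the following statements about MOSP with $d$ objectives on $\cG$ are equivalent.
\begin{enumerate}
\item There is an output-sensitive algorithm.
\item There is an algorithm with running time $N^{\delta}\poly(\text{input size},|\YN|)$.
\item There is a polynomial-time algorithm.
\item The size of the Pareto-front is bounded by a polynomial in $|V|$.
\item The number $N$ of feasible solutions is bounded by a polynomial in $|V|$.
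\end{enumerate}
If Statement 5 fails, then Statement 2 fails even for instances with $|\YN|=\cO(\log^5N)$.
\end{theorem}

\begin{proof}
Under Statement 5 we can list all solutions by backtracking and discard the dominated ones.
Thus $5\Rightarrow3\Rightarrow1\Rightarrow2$, and clearly $5\Rightarrow4$.
For the remaining implications we use two objectives and set any others to zero.

On $\{0,1\}^k$, the objectives $\pm\sum_i2^ix_i$ give $2^k$ nondominated points.
By Lemmas~\ref{lem:pathcube} and~\ref{lem:transfer}, every acyclic graph therefore has costs with $|\YN|\ge N^{1/14}$.
This proves $4\Rightarrow5$.

Finally, suppose that Statement 2 holds and Statement 5 fails.
Then there are graphs $G_i\in\cG$ with $n_i$ nodes and $N_i$ paths such that $\log N_i/\log n_i\to\infty$.
Put $\mu_i:=\lfloor\log N_i/(8\gamma)\rfloor$.
Then
\[
\mu_i\to\infty,\qquad n_i=2^{o(\mu_i)},\qquad 2^{8\gamma\mu_i}\le N_i\le2^{8\gamma(\mu_i+1)}.
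\]
Given a 3-CNF formula with at most $\mu_i$ clauses, we convert it into a subset sum instance of length at most $8\mu_i$ and apply Theorem~\ref{thm:main} with the graph $G_i$.
The resulting MOSP instance has size $\poly(n_i,\mu_i)$ and $\cO(\mu_i^5)$ nondominated points.
We compute $\YN$ with the assumed algorithm.
The formula is satisfiable if and only if $\YN\neq M$.

This procedure takes time $2^{8\gamma\delta\mu_i+o(\mu_i)}$.
Hard-wiring $G_i$ and simulating the computation gives a circuit of size $2^{8c\gamma\delta\mu_i+o(\mu_i)}$, where the constant $c$ depends only on the machine model.
Let $\varepsilon$ be the constant of nonuniform ETH, and choose $\delta<\varepsilon/(8c\gamma)$.
Then these circuits contradict the hypothesis for large $i$.
All instances used have $\cO(\log^5N_i)$ nondominated points, which proves the last assertion as well.
\end{proof}

Nonuniformity is needed only because an arbitrary class may have very few graphs with many paths, and these may be hard to find.
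If they can be constructed, the usual assumptions suffice.

\begin{corollary}\label{cor:uniform}
Let $\cG$ be a class of acyclic graphs, and suppose that, given $\ell$, a member with at least $2^\ell$ feasible solutions can be constructed in time $b(\ell)$.
\begin{enumerate}
\item If $b$ is a polynomial, biobjective MOSP on $\cG$ has no output-sensitive algorithm unless $\cp=\cnp$.
\item If $b(\ell)=2^{o(\ell)}$, it has no output-sensitive algorithm unless ETH fails.
\end{enumerate}
\end{corollary}

\begin{proof}
For a formula with $\mu$ clauses, construct a member with at least $2^{8\gamma\mu}$ paths and proceed as in the previous proof.
An output-sensitive algorithm then decides satisfiability in time $\poly(b(8\gamma\mu),\mu)$.
\end{proof}

Chains of triangles are outerplanar, so the first part contains the theorem of \citet{BEMM17}.
The second part applies, for example, to series compositions of $j$ bundles of $2^{\lceil\ell/j\rceil}$ parallel two-arc paths, where $j=j(\ell)\le\ell$ is any efficiently computable function tending to infinity.
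These graphs have at most $|V|^j$ paths.

\section{Spanning Trees and General Feasible Sets}\label{sec:other}

The arguments above apply whenever the feasible sets contain large cubes.
We give two further cases.

\subsection{Multiobjective Spanning Trees}

The next proof uses the maximum adjacency ordering and the associated edge numbering of \citet{NI92}.

\begin{lemma}\label{lem:treecube}
For a connected graph $G$ with $N\ge2$ spanning trees, a cube of dimension at least $\frac1{42}\log N$ of the set of spanning trees can be computed in polynomial time.
\end{lemma}

\begin{proof}
Contract all bridges of $G$ and suppress all nodes of degree two.
This gives a multigraph $H$ with $\nu$ nodes, in which every node has a loop or has degree at least three.
(A cycle becomes one node with a loop.)
Each edge $e$ of $H$ corresponds to a \emph{thread} of $l_e$ edges of $G$, and $l_e\ge2$ for loops.
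A spanning tree of $G$ amounts to a spanning tree $F$ of $H$ together with one omitted edge in the thread of each $e\notin F$.
If $H$ has $N_H$ spanning trees, then
\[
N\le N_H\Pi_1,\qquad\text{where }\Pi_1:=\max_F\prod_{e\notin F}l_e.
\]
The maximum is attained by a minimum spanning tree $F^*$ with respect to $l$.

Order the nodes of $H$ as $v_1,\dots,v_\nu$ so that, for $j\ge2$, the node $v_j$ has the most edges to $\{v_1,\dots,v_{j-1}\}$ among the remaining nodes.
Call these edges the \emph{back edges} of $v_j$, let $b_j\ge1$ be their number, and put $\Pi_2:=\prod_{j\ge2}b_j$.

We first obtain cubes of dimension at least $\frac12\log\Pi_1$ and $\frac12\log\Pi_2$.
For the former, let $\omega$ be $0$ on the bridges and on the threads of $F^*$, and $1$ elsewhere.
A minimum spanning tree then omits one freely chosen edge from each of the other threads.
For the latter, pick one representative edge in each thread.
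Give it the value $\omega=j$ if it represents a back edge of $v_j$, and $\omega=1$ if it represents a loop.
All other edges get $\omega=0$; they form a forest.
By Kruskal's algorithm, a minimum spanning tree consists of this forest and, for each $j\ge2$, one freely chosen representative of a back edge of $v_j$.

In both cases, the minimum spanning trees correspond to independent choices of one edge from each of several disjoint groups.
In a group of size $b$, label the edges surjectively by the vectors of $\{0,1\}^{\lfloor\log b\rfloor}$.
The label of the chosen edge is an affine function of the tree.
As $\lfloor\log b\rfloor\ge\frac12\log b$, we get the two cubes.

It remains to show $N\le\max(\Pi_1,\Pi_2)^{21}$.
Number the back edges of each $v_j$ from $1$ to $b_j$ in the order of their other ends, and write $\iota(e)$ for the number of $e$.
Let $\nu_i$ be the number of indices $j$ with $b_j\ge i$.
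We claim that
\begin{equation}\label{eq:rank}
\text{every forest of $H$ has at most $\nu_i$ edges with }\iota(e)\ge i.
\end{equation}
Indeed, let $e$ join $v_a$ and $v_{a'}$, where $a<a'$ and $\iota(e)\ge i$.
Then $v_{a'}$ has at least $i$ edges to $\{v_1,\dots,v_a\}$, and the choice of the order gives $b_j\ge i$ for all $a<j\le a'$.
So the ends of $e$ are connected in the auxiliary forest $\{v_{j-1}v_j\mid b_j\ge i\}$.
That forest has $\nu_i$ edges, which proves \eqref{eq:rank}.

By \eqref{eq:rank}, every spanning tree $F$ of $H$ satisfies $\prod_{e\in F}\iota(e)\le\prod_{i\ge2}(i/(i-1))^{\nu_i}=\Pi_2$.
Using $\sum_ii^{-2}<2$, and letting $e$ range over the edges of $H$ other than loops, we obtain
\[
N_H\le\Pi_2^2\sum_F\prod_{e\in F}\iota(e)^{-2}\le\Pi_2^2\prod_e\bigl(1+\iota(e)^{-2}\bigr)\le\Pi_2^2\exp(2\nu)\le\Pi_2^2\,8^{\nu}.
\]
The edges with $\iota(e)=1$ form a spanning tree, in which at least $\nu/2$ nodes have degree at most two.
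Each of these nodes has a loop or meets an edge with $\iota(e)\ge2$.
At most $\log\Pi_1$ nodes have a loop.
By \eqref{eq:rank}, at most $2\nu_2\le2\log\Pi_2$ nodes meet an edge with $\iota(e)\ge2$.
Hence $2^\nu\le\Pi_1^2\Pi_2^4$, and $N\le N_H\Pi_1\le\Pi_1^7\Pi_2^{14}$.
\end{proof}

\begin{theorem}[Dichotomy for MOST]
Theorems~\ref{thm:main} and~\ref{thm:dichotomy} and Corollary~\ref{cor:uniform} also hold for MOST on connected undirected graphs, with $N$ the number of spanning trees.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:treecube} in place of Lemma~\ref{lem:pathcube}, and $42$ in place of $14$.
All spanning trees can be listed in time $N\poly(|V|)$ \citep{RT75}.
The proofs are otherwise unchanged.
\end{proof}

\subsection{Arbitrary Feasible Sets}

Consider any family of sets $\cS\subseteq\{0,1\}^n$, each given by a description of length $\poly(n)$, and allow all matrices $C\in\QQ^{2\times n}$.

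\begin{corollary}\label{cor:general}
Assume nonuniform ETH.
If the biobjective problem over such a family has an output-sensitive algorithm, then $|\cS|\le n^{\cO(\log n)}$.
Moreover, the problem can be solved in time quasi-polynomial in the input size and $|\YN|$ if and only if the sets $\cS$ can be listed in time quasi-polynomial in $n$.
\end{corollary}

\begin{proof}
Suppose that an algorithm runs in time $2^{\cO(\log^aS)}$, where $a\ge1$ and $S$ is the input size plus $|\YN|$.
Let $D\le n$ be the largest size of a set shattered by $\cS$.
The projection to this set, together with $\omega=0$, is a $D$-cube.
We hard-wire it and the description of $\cS$, and apply Proposition~\ref{prop:cube} and Lemma~\ref{lem:transfer}.
This gives a circuit of size $2^{\cO(\log^an)}$ that decides formulas with at most $\lfloor D/(8\cdot31)\rfloor$ clauses.
Hence $D=\cO(\log^an)$, and Lemma~\ref{lem:sauer} yields $|\cS|\le(n+1)^D=2^{\cO(\log^{a+1}n)}$.
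The case $a=1$ is the first assertion.

For the objectives $\pm\sum_i2^ix_i$, every solution has its own nondominated point and can be read off from it.
So the algorithm lists $\cS$ in quasi-polynomial time.
The converse is immediate.
\end{proof}

Negative costs are essential in this corollary.
With nonnegative costs and fixed $d$, the global minimum-cut problem has an output-sensitive algorithm \citep[Section~3]{BEMM17}, although there are exponentially many cuts.

\section{Conclusion}

For paths in acyclic graphs and for spanning trees, the number of feasible solutions determines the complexity of computing the Pareto-front up to a polynomial, assuming nonuniform ETH.
If a class of graphs admits superpolynomial fronts for some costs, then it admits small fronts that are hard to compute for other costs.
An output-sensitive algorithm that goes beyond exhaustive search must therefore rely on assumptions about the costs.
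Two questions remain open.

\paragraph{Graphs with Directed Cycles}
Theorem~\ref{thm:main} applies to any given acyclic subgraph of a directed graph, since the other arcs can be made prohibitively expensive.
This gives lower bounds for MOSP on general directed graphs, but not a classification.
Is the size of the largest possible Pareto-front still the deciding quantity there?

\paragraph{Other Feasible Sets}
Corollary~\ref{cor:general} leaves a gap between polynomially many and $n^{\cO(\log n)}$ solutions.
The gap closes for every family with cubes of dimension $\Omega(\log|\cS|)$.
Do the perfect matchings of every bipartite graph contain such a cube?

\end{document}
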